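# From Improper to Proper Transductive Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In transductive online learning, the unlabeled examples are known in advance but their order is not. A learner that sees each example before predicting has minimax regret exactly $V$, half the Rademacher complexity of the class. We ask how much more a *proper* learner must pay, given that it commits to a function in the class before the example arrives. We show that the price is additive. For VC dimension $d$ and $n$ examples it is at most $30\,d\ln(en/d)$, although $V$ may be of order $\sqrt{dn}$, and this bound is tight up to the constant. It follows from a conversion that makes any guarantee on regret to the individual functions proper. We also give a proper algorithm with regret $O(\sqrt{dn})$ that calls an empirical error minimizer once per example.

## 1 Introduction

Kakade and Kalai [9] showed that a batch learner can be turned into a transductive online learner [1] by feeding it randomly labeled, or "hallucinated," examples. Their learner is told the set $\Sigma$ of unlabeled examples but not their order. It is also proper: it outputs a function from the target class $\mathcal F$ before it sees the next example.

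For the worst-case regret on $n$ distinct examples, neither restriction costs anything alone. The minimax regret of an unrestricted learner that knows the order is exactly

$$V=\tfrac12\,\mathbf E\Big[\max_{f\in\mathcal F}\sum_{x\in\Sigma}\varepsilon_xf(x)\Big],$$

where the $\varepsilon_x$ are independent uniform signs [2]. Cesa-Bianchi and Shamir [3] observed that the minimax forecaster does not need the order, and they implemented it efficiently. If the order is known, that forecaster is easily made proper, by outputting any function that agrees with its prediction on the next example.

The two restrictions together are another matter. One distribution over $\mathcal F$ must now predict well on all the examples that might come next, and the minimax predictions need not be the marginals of any such distribution. What does this cost?

Let $V_{\rm prop}$ be the minimax regret of proper learners that do not know the order. We identify $\mathcal F$ with the $L$ labelings that it induces on $\Sigma$. Our main result converts an arbitrary learner's guarantee into a proper one.

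**Theorem 1.** *Let $\rho:\mathcal F\to\mathbb R$. Suppose that for one fixed ordering of $\Sigma$, some learner, proper or not, has expected regret at most $\rho(f)$ to every $f\in\mathcal F$ on every labeling. Let $\mu$ be a positive probability distribution on $\mathcal F$. Then there is a proper algorithm $A_4$, which is not told the order, such that for every ordering and labeling $\sigma_n$ of $\Sigma$,*

$$\mathbf E[\#\text{mistakes}(A_4,\sigma_n)]\le\min_{f\in\mathcal F}\Big(\#\text{mistakes}(f,\sigma_n)+\rho(f)+30\ln\frac1{\mu(f)}\Big).$$

*In particular, if $\mathcal F$ has VC dimension $d\ge1$ on $\Sigma$, then*

$$V\le V_{\rm prop}\le V+30\ln L\le V+30\,d\ln(en/d).$$

Thus a proper learner attains the minimax regret, leading constant included, whenever $\ln L=o(V)$. The extra term has the order of the halving bound for the realizable case, and it cannot be removed.

**Theorem 2.** *There is a constant $n_0$ such that, for all $d\ge1$ and $n\ge n_0d$, some class of VC dimension $d$ on $n$ examples has*

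$$V_{\rm prop}\ge V+\tfrac1{10}\,d\ln(n/d).$$

We also deduce that $V_{\rm prop}=O(V)$ for every binary class, even when $V$ is much smaller than $\ln L$.

Earlier bounds for proper learners are coarser. Exponential weights gives $O(\sqrt{n\ln L})$, which exceeds $V$ by an unbounded factor already for thresholds. The symmetrization argument of Rakhlin, Sridharan, and Tewari [12] loses a factor of two and yields the sequential Rademacher complexity in place of the ordinary one. Among efficient proper algorithms, the regret $O(n^{3/4}\sqrt{d\log n})$ of [9] was improved to $O(n^{3/4}d^{1/4})$ by Haghtalab, Han, Shetty, and Yang [8]. These bounds allow examples to repeat an unknown number of times, which ours do not. Chase and Mehalel [4] determined the price of properness in the realizable case of the ordinary online model, where it is a logarithmic factor.

Our algorithms hallucinate only on examples that have not yet appeared. This is the random playout idea of [3], and we analyze it with potential functions in the manner of Rakhlin, Shamir, and Sridharan [11]. We also use Lindeberg's replacement method with a smoothed maximum, as in Chatterjee [5]. Sharp approximations for maxima of independent sums are a subject of their own (see [6]), and we claim no novelty for comparisons of that kind. The difficulty here is that an adversary chooses both the order and the labels, so errors must be paid for along every sequence. We pay for them with a second distribution over $\mathcal F$ that is re-optimized in each round.

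Section 2 fixes the model. Section 3 gives an efficient algorithm with the optimal rate but not the optimal constant. Section 4 proves Theorem 1, Section 5 proves Theorem 2, and Section 6 lists open problems.

## 2 Models and definitions

The learner is given a set $\Sigma$ of $n$ distinct examples.[^1] An adversary who knows the algorithm, but not its coin flips, fixes an ordering $x_1,\ldots,x_n$ of $\Sigma$ and labels $y_i\in\{-1,1\}$. Write $\sigma_i=(x_1,y_1),\ldots,(x_i,y_i)$. In round $i$, a general learner sees $\sigma_{i-1}$ and $x_i$ and predicts $y_i$. Its *regret to $f$* is its number of mistakes minus that of $f$. Its *regret* is its regret to the best $f\in\mathcal F$.

We use the notation

$$S_i=\Sigma\setminus\{x_1,\ldots,x_i\},\qquad s_i(f)=\sum_{j\le i}y_jf(x_j),\qquad\langle u,f\rangle_S=\sum_{x\in S}u_xf(x).$$

Thus $\#\text{mistakes}(f,\sigma_n)=(n-s_n(f))/2$. Sauer's lemma [13] gives $\ln L\le d\ln(en/d)$. The standard chaining bound gives $V=O(\sqrt{dn})$ (see [3]).

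### 2.1 Proper learning

Following [9], a *proper* learner sees only $\Sigma$ and $\sigma_{i-1}$, outputs a possibly random $h_i\in\mathcal F$, and errs if $h_i(x_i)\ne y_i$. It makes $(n-\sum_iy_ih_i(x_i))/2$ mistakes. The value $V_{\rm prop}$ is the infimum, over proper learners, of the worst-case expected regret.

The conversion needs only one fact about the learner it starts from.

**Observation 1.** *Under the hypothesis of Theorem 1,*

$$\mathbf E\Big[\max_{f\in\mathcal F}\big(\langle\varepsilon,f\rangle_\Sigma-2\rho(f)\big)\Big]\le0.\tag{1}$$

*Proof.* Label each $x$ by $\varepsilon_x$. Any learner then makes $n/2$ mistakes in expectation. Hence $n/2\le\mathbf E\min_f\big((n-\langle\varepsilon,f\rangle_\Sigma)/2+\rho(f)\big)$, which is (1). $\square$

Taking $\rho$ constant shows that $V_{\rm prop}\ge V$. The constant $\rho=V$ satisfies (1) with equality.

## 3 Warmup: an efficient algorithm

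Let $M$ return a function in $\mathcal F$ of minimum empirical error on its input, with ties broken arbitrarily. We change the algorithm $A_2$ of [9] in two ways. The number of hallucinated copies has a geometric tail and constant mean, and the copies are deleted when the real example arrives.

**Efficient proper algorithm $A_3$:**

- Preprocessing: Independently for each $x\in\Sigma$, draw an integer $r_x$ with $\Pr[r_x=k]=2^{-|k|}/3$.
- Round $i$: Run $M$ on $\sigma_{i-1}$ together with $|r_x|$ copies of $(x,\operatorname{sgn}r_x)$ for each $x\in S_{i-1}$. Output the result $h_i$.

**Theorem 3.** *On every $\sigma_n$, the expected regret of $A_3$ is at most $3V+2\ln L=O(\sqrt{dn})$.*

We first bound how well $\mathcal F$ can fit the hallucinated data.

**Lemma 1.** $\mathbf E\max_f\langle r,f\rangle_\Sigma\le6V+4\ln L$.

*Proof.* If $W$ is symmetric and $|b|\le1$, then

$$\mathbf E\ln(\cosh W+b\sinh W)=\tfrac12\mathbf E\ln\big(1+(1-b^2)\sinh^2W\big)\le\tfrac12\ln\big(1+(1-b^2)\mathbf E\sinh^2W\big),$$

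with equality when $|W|$ is constant. Summing geometric series gives

$$\mathbf E\cosh(r_x/2)=\frac1{5-4\cosh(1/2)}<2.1<\cosh(3/2),$$

so $\mathbf E\sinh^2(r_x/4)\le\sinh^2(3/4)$.

As a function of one variable $W_x$, the sum $\sum_fe^{\langle W,f\rangle_\Sigma}$ is a positive multiple of $\cosh W_x+b\sinh W_x$ for some $|b|\le1$. Replacing $r_x/4$ by $3\varepsilon_x/4$ one example at a time therefore gives

$$\tfrac14\mathbf E\max_f\langle r,f\rangle_\Sigma\le\mathbf E\ln\sum_fe^{\langle r,f\rangle_\Sigma/4}\le\mathbf E\ln\sum_fe^{3\langle\varepsilon,f\rangle_\Sigma/4}\le\tfrac32V+\ln L.\qquad\square$$

*Proof of Theorem 3.* Let $\Phi_i=\mathbf E\max_f\big(s_i(f)+\langle r,f\rangle_{S_i}\big)$. Fix a round $i$ and condition on $r_x$ for $x\in S_i$. The function

$$\varphi(k)=\max_f\big(s_{i-1}(f)+\langle r,f\rangle_{S_i}+k\,y_if(x_i)\big)$$

is convex, and $h_i$ attains this maximum at $k=\kappa:=y_ir_{x_i}$. Hence $y_ih_i(x_i)\ge\varphi(\kappa)-\varphi(\kappa-1)$. Since $\kappa$ has the same law as $r_{x_i}$,

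$$\mathbf E[\varphi(\kappa)+y_ih_i(x_i)]\ge\sum_{k\in\mathbb Z}\frac{2\cdot2^{-|k|}-2^{-|k+1|}}3\,\varphi(k)=\sum_{k\ge0}2^{-k-1}\varphi(k)\ge\varphi(1).$$

The last step is Jensen's inequality, as the weights $2^{-k-1}$ form a distribution with mean $1$.

Removing the conditioning gives $\Phi_i\le\Phi_{i-1}+\mathbf E[y_ih_i(x_i)]$. Since $\Phi_n=\max_fs_n(f)$, summing over $i$ shows that the expected regret is at most $\Phi_0/2$. Now apply Lemma 1 and $d\ln(en/d)\le2\sqrt{dn}$. $\square$

## 4 The general conversion

The variables $r_x$ have variance $4$, whereas a random label has variance $1$. To recover the leading constant, we now hallucinate with variance exactly $1$. This leaves a third-order error in every round, and the algorithm is designed to cancel it.

Set $\eta=1/30$. Let $U_x$, for $x\in\Sigma$, be independent and uniform on $I=[-\sqrt3,\sqrt3]$. For $S\subseteq\Sigma$ and nonnegative weights $a=(a_f)$, not all zero, define

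$$G_S(a)=\mathbf E\ln\sum_fa_f\,e^{\eta\langle U,f\rangle_S},\qquad a^{x,u}_f=a_f\,e^{\eta uf(x)}.$$

Products and quotients of weight vectors are taken coordinatewise.

**Proper algorithm $A_4$:**

- Preprocessing: Set $w_f=\mu(f)^2e^{-2\eta\rho(f)}$ for each $f\in\mathcal F$.
- Round $i$: Find a positive probability distribution $q$ on $\mathcal F$ that minimizes $G_{S_{i-1}}(w/q)$. Output $h_i$ drawn from $q$.
- Update: Replace $w$ by $w^{x_i,y_i}$.

A minimizer exists because the objective is continuous and tends to infinity at the boundary of the simplex. Without the hallucinated variables it would be $q\propto\sqrt w$, which is ordinary exponential weighting.

### 4.1 Revealing one example

Fix $S$, an example $x\in S$, and weights $a$. Discard any functions of weight zero. Define

$$\psi(u)=G_{S\setminus x}(a^{x,u}),\qquad\pi_f(u)=\frac{a^{x,u}_f\,e^{\eta\langle U,f\rangle_{S\setminus x}}}{\sum_ga^{x,u}_g\,e^{\eta\langle U,g\rangle_{S\setminus x}}},\qquad P_f(u)=\mathbf E\,\pi_f(u),$$

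and let $p_f=\mathbf EP_f(U_x)$. These functions are smooth in $u$, and direct calculation gives

$$G_S(a)=\mathbf E\psi(U_x),\qquad\psi'(u)=\eta\sum_fP_f(u)f(x),\qquad\frac{\partial G_S(a)}{\partial\ln a_f}=p_f.\tag{2}$$

In particular, $p$ does not depend on the choice of $x$. For two distributions, write

$$H^2(P,p)=\sum_f\big(\sqrt{P_f}-\sqrt{p_f}\big)^2=2-2\sum_f\sqrt{P_fp_f}.$$

The next lemma bounds the error in replacing a hallucinated value by a real label. The bound is the amount by which that label moves the distribution.

**Lemma 2.** *For $y\in\{-1,1\}$,*

$$\Big|\psi(y)-G_S(a)-\eta y\sum_fp_ff(x)\Big|\le H^2(P(y),p).$$

*Proof.* Let $J=\max_{u\in I}\sum_fP_f'(u)^2/P_f(u)$, attained at $u^*$. We show that the left side is at most $0.06J$ and the right side is at least $0.06J$.

*Second derivatives.* The logarithm of $\pi_f(u)$ is an affine function of $(u,U)$ minus a convex one, so $\pi_f$ is jointly log-concave. The uniform density on a cube is also log-concave. Prékopa's theorem [10] states that integrating a log-concave function over some of its variables leaves a log-concave function. Thus $P_f$ is log-concave, which means $P_f''\le(P_f')^2/P_f$. Also $\sum_fP_f''=0$, because $\sum_fP_f=1$. It follows that on $I$,

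$$\sum_f|P_f''|=2\sum_f\max(P_f'',0)\le2J.\tag{3}$$

*The left side.* By (2), it equals $|\psi(y)-\mathbf E\psi(U_x)-y\,\mathbf E\psi'(U_x)|$. This expression vanishes when $\psi$ is a quadratic polynomial, since $\mathbf EU_x=0$ and $\mathbf EU_x^2=1=y^2$. By (2) and (3), $|\psi'''|\le2\eta J$ on $I$. Taylor's theorem at $0$, with $\mathbf E|U_x|^3=3\sqrt3/4$, bounds the left side by

$$2\eta J\Big(\frac16+\frac{\mathbf E|U_x|^3}6+\frac12\Big)\le1.8\,\eta J=0.06J.$$

*The right side.* We may assume $J>0$. Since $|\pi_f'|\le2\eta\pi_f$, we have $|P_f'|\le2\eta P_f$. Set

$$\lambda_f=\frac{P_f'(u^*)}{P_f(u^*)},\qquad\chi(u)=\sum_f\lambda_fP_f(u).$$

Then $\chi'(u^*)=\sum_f\lambda_f^2P_f(u^*)=J$. As $|\lambda_f|\le2\eta$, inequality (3) gives $|\chi''|\le4\eta J$ on $I$. Hence $\chi'(0)\ge(1-4\sqrt3\,\eta)J$. Expanding $\chi$ to first order at $0$ gives

$$\Big|\sum_f\lambda_f(P_f(y)-p_f)\Big|=|\chi(y)-\mathbf E\chi(U_x)|\ge\chi'(0)-4\eta J\ge0.6J.$$

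For $u\in I$ we have $P_f(u)\le e^{4\sqrt3\eta}P_f(u^*)\le1.5P_f(u^*)$, and the same bound holds for the average $p_f$. By the Cauchy–Schwarz inequality,

$$(0.6J)^2\le H^2(P(y),p)\sum_f\lambda_f^2\Big(\sqrt{P_f(y)}+\sqrt{p_f}\Big)^2\le6J\,H^2(P(y),p).$$

Therefore $H^2(P(y),p)\ge0.06J$. $\square$

### 4.2 Two potentials

For positive weights $w$, define

$$\Psi_S(w)=\min_qG_S(w/q),\qquad\Gamma_S(w)=\max_qG_S(wq).$$

The minimum is over positive probability distributions on $\mathcal F$, and the maximum is over all probability distributions on $\mathcal F$. The first potential tracks the algorithm. The second connects its starting value to condition (1). In both, re-optimizing $q$ gains enough to cover the error in Lemma 2.

**Lemma 3.** *If $q$ attains $\Psi_S(w)$, then for every $x\in S$ and $y\in\{-1,1\}$,*

$$\Psi_{S\setminus x}(w^{x,y})\le\Psi_S(w)+\eta y\sum_fq_ff(x).$$

*Proof.* Use the notation of Section 4.1 with $a=w/q$. By (2), the derivative of $G_S(w/q)$ in $q_f$ is $-p_f/q_f$. At an interior minimum on the simplex these derivatives are all equal. Both $p$ and $q$ sum to one, so $p=q$.

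Let $B=\sum_f\sqrt{q_fP_f(y)}$ and $q'_f=\sqrt{q_fP_f(y)}/B$. By Jensen's inequality,

$$\begin{aligned}\Psi_{S\setminus x}(w^{x,y})\le G_{S\setminus x}(w^{x,y}/q')&=\psi(y)+\mathbf E\ln\sum_f\pi_f(y)\frac{q_f}{q'_f}\\&\le\psi(y)+\ln\sum_fP_f(y)\frac{q_f}{q'_f}=\psi(y)+2\ln B.\end{aligned}$$

Since $2\ln B\le2B-2=-H^2(P(y),p)$, Lemma 2 completes the proof. $\square$

**Lemma 4.** *For every $x\in S$,*

$$\Gamma_S(w)\le\tfrac12\Gamma_{S\setminus x}(w^{x,1})+\tfrac12\Gamma_{S\setminus x}(w^{x,-1}).$$

*Proof.* Let $q$ attain $\Gamma_S(w)$. Restrict to the support of $q$ and take $a=wq$. The derivatives $p_f/q_f$ are all equal on this support, so again $p=q$.

After the label $y$, we use the distribution $P(y)$ in place of $q$. This is Cover's update for log-optimal portfolios [7]. Jensen's inequality gives

$$\Gamma_{S\setminus x}(w^{x,y})\ge\psi(y)+\mathbf E\ln\sum_f\pi_f(y)\frac{P_f(y)}{q_f}\ge\psi(y)+\sum_fP_f(y)\ln\frac{P_f(y)}{q_f}.$$

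By Jensen's inequality again, the last sum is at least $-2\ln\sum_f\sqrt{q_fP_f(y)}\ge H^2(P(y),p)$. Lemma 2 now yields

$$\Gamma_{S\setminus x}(w^{x,y})\ge\Gamma_S(w)+\eta y\sum_fq_ff(x).$$

Averaging over $y$ removes the last term. $\square$

*Proof of Theorem 1.* Let $v_f=e^{-2\eta\rho(f)}$, so that the initial weights are $\mu^2v$. Choosing $q=\mu$ in both potentials gives

$$\Psi_\Sigma(\mu^2v)\le G_\Sigma(\mu v)\le\Gamma_\Sigma(v).$$

Now $\Gamma_\emptyset(w)=\max_f\ln w_f$. Applying Lemma 4 once for each example, and then (1), we obtain

$$\Gamma_\Sigma(v)\le\eta\,\mathbf E\max_f\big(\langle\varepsilon,f\rangle_\Sigma-2\rho(f)\big)\le0.$$

So $\Psi$ starts at a value of at most zero. For the final weights $w$ and every $f\in\mathcal F$,

$$\Psi_\emptyset(w)\ge\ln w_f=2\ln\mu(f)+\eta\big(s_n(f)-2\rho(f)\big).$$

Summing Lemma 3 over the rounds therefore gives

$$\mathbf E\sum_iy_ih_i(x_i)\ge s_n(f)-2\rho(f)-\frac2\eta\ln\frac1{\mu(f)}.$$

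This is the claimed mistake bound. The argument used only condition (1), so the bounds on $V_{\rm prop}$ follow by taking $\rho=V$ and $\mu$ uniform. $\square$

When $L$ is large, it can be better to run $A_4$ on a subset of $\mathcal F$.

**Corollary 1.** *There is a universal constant $C$ such that $V_{\rm prop}\le CV$ for every binary class and every $\Sigma$.*

*Proof.* We use the Sudakov minoration for random signs [14, Chapter 6]. It states that, for a universal $K$, any $N$ vectors $t_j\in[-1,1]^n$ at pairwise Euclidean distance at least $\alpha$ satisfy

$$\mathbf E\max_j\langle\varepsilon,t_j\rangle\ge K^{-1}\min\big(\alpha\sqrt{\ln N},\,\alpha^2\big).$$

If $V=0$, then $L=1$ and the claim is trivial. Otherwise let $\Delta=2KV$. Take a maximal $\mathcal N\subseteq\mathcal F$ whose members pairwise disagree on more than $\Delta$ examples. With $\alpha=2\sqrt\Delta$, the minoration gives $\min(2\sqrt{\Delta\ln|\mathcal N|},4\Delta)\le\Delta$, so $\ln|\mathcal N|\le\Delta/4$.

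Every $f\in\mathcal F$ disagrees with some member of $\mathcal N$ on at most $\Delta$ examples. Condition (1) holds on $\mathcal N$ with $\rho=V$. Running $A_4$ on $\mathcal N$ thus gives regret at most $V+30\Delta/4+\Delta=(1+17K)V$. $\square$

**Remark 1.** Lemmas 2–4 use only $|f(x)|\le1$. The mistake bound of Theorem 1 therefore holds for finite classes of $[-1,1]$-valued functions, with the loss $(1-yf(x))/2$ in place of mistakes.

## 5 A matching lower bound

The hard class has one function for each of many disjoint blocks. The adversary begins with negative examples from random blocks. An improper learner could get all of these right, but a proper learner is always positive on some block. Random labels on the remaining examples then give some block a large lead.

*Proof of Theorem 2.* Let $m$ be a large multiple of $16$, and let $N=\lfloor e^{0.18m}\rfloor$. Take $N$ disjoint blocks of $m$ examples each, and fix an order within each block. Let $f_j$ be $1$ on block $j$ and $-1$ elsewhere. This class has VC dimension one.

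Let $Y_j$ be the sum of the labels in block $j$. Comparing both the learner and $f_j$ with the constant prediction $-1$ shows that the regret equals

$$\max_jY_j-\sum_iy_i\,\mathbf 1[h_i(x_i)=1].\tag{4}$$

Also, $V$ is the expectation of $\max_jY_j$ under uniform labels. The usual exponential moment bound gives

$$V\le\sqrt{2m\ln N}\le0.6\,m.\tag{5}$$

*The sequence.* Independently draw a sign $\varepsilon_x$ for each example, uniform block indices $j_1,j_2,\ldots$, and a Poisson variable $T$ with mean $Nm/2$. Let $T'$ be the smaller of $T$ and the first time at which some index has been drawn $m$ times. In each round $i\le T'$, present the next unused example of block $j_i$, labeled $-1$. Then present the remaining examples in a fixed order, labeling each $x$ by $\varepsilon_x$.

The counts $k_j=|\{i\le T:j_i=j\}|$ are independent Poisson variables with mean $m/2$. Let $\mathcal E$ be the event that all of them are less than $m$. On $\mathcal E$ we have $T'=T$. By the Chernoff bound,

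$$\Pr[\mathcal E^c]\le Ne^{-(\ln2-1/2)m}=o(1),$$

since $\ln2-1/2>0.19$.

*The learner's term.* The event $\{i\le T'\}$ is determined by $T$ and $j_1,\ldots,j_{i-1}$. On this event, $h_i$ is determined by these earlier indices and the learner's coins. Since $j_i$ is a fresh uniform index, $h_i(x_i)=1$ with conditional probability $1/N$. After round $T'$, each label is a fresh sign and contributes zero in expectation to the sum in (4). That sum therefore has expectation $-\mathbf E[T']/N$. By the Cauchy–Schwarz inequality,

$$\frac{\mathbf E[T']}N\ge\frac{\mathbf E[T]-\sqrt{\mathbf E[T^2]\Pr[\mathcal E^c]}}N=\frac m2-o(m).$$

*The best function.* Call block $j$ *lucky* if $k_j=m/4$ and exactly $9m/16$ of the signs on its last $3m/4$ examples are positive. Blocks are lucky independently. By Stirling's formula, each is lucky with probability $e^{-\beta m+o(m)}$, where

$$\beta=\frac{1-\ln2}4+\frac34\Big(\frac34\ln\frac32+\frac14\ln\frac12\Big)<0.175.$$

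Since $0.175<0.18$, some block is lucky with probability $1-o(1)$. On $\mathcal E$, a lucky block has $Y_j=-m/4+3m/8=m/8$. As $Y_j\ge-m$ always, $\mathbf E\max_jY_j\ge m/8-o(m)$.

By (4), every proper learner has expected regret at least $5m/8-o(m)$ on this random sequence. By (5), this is at least $V+m/50$ for large $m$.

*General $d$ and $n$.* Let $m$ be the largest multiple of $16$ with $me^{0.18m}\le n/d$. Then $m/50=(\frac19-o(1))\ln(n/d)$ as $n/d\to\infty$. Take the product of $d$ copies of the class on disjoint sets of examples. Pad to size $n$ with examples on which every function is $-1$. The padding changes neither $V$ nor the regret of a proper learner, and the VC dimension is $d$.

Present independent copies of the random sequence one after another, followed by the padding. Both $V$ and the regret add over the copies. On each copy the learner acts as a randomized proper learner, so its expected regret is at least $V+dm/50$. Some fixed sequence attains this average. Finally, $m/50\ge\frac1{10}\ln(n/d)$ once $n/d$ is large enough. $\square$

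**Remark 2.** The gap persists when $V$ is large. Take the product of the above class with $d$ further classes, each consisting of the two constant functions on $\lfloor n/d\rfloor$ new examples. Labeling these examples at random adds the same amount, of order $\sqrt{dn}$, to $V$ and to the expected regret. The VC dimension doubles, and the number of examples at most doubles.

## 6 Conclusions and open problems

Committing to a hypothesis before the example arrives costs an additive $\Theta(d\log(n/d))$ mistakes in the worst case, for $n/d$ large. For no binary class does it cost more than a constant factor in regret. The rate $\sqrt{dn}$ can be reached properly with one call to an error minimizer per example.

Algorithm $A_4$ works with an explicit list of the $L$ labelings. We do not know whether a proper learner can reach regret $V+O(\ln L)$, or even $O(V)$, with a number of calls to $M$ that is polynomial in both $n$ and $d$. The best constant in front of $\ln L$ is also open. Finally, we do not know whether the price of properness remains $O(\ln L)$ when examples repeat and their multiplicities are not announced.

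[^1]: Repeated examples are allowed if their multiplicities are announced, since the copies can then be treated as distinct. This is the setting of [3].
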